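\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{Theorem}{\bf Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defi}{\bf Definition}
\newtheorem{corol}{\bf Corollary}
\newtheorem{prop}{\bf Proposition}
\newtheorem{example}{\bf Example}
\def\cE{\mathcal{E}}
\def\cX{\mathcal{X}}
\def\cM{\mathcal{M}}
\def\cK{\mathcal{K}}
\def\cC{\mathcal{C}}
\def\cD{\mathcal{D}}
\def\Ex{\mathbb{E}}

\begin{document}

\title{Wiretap Channel II with Wiretappers\\ that Collude over a Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sender transmits a private message over parallel noiseless channels, and each of $d$ wiretappers observes a given set of them. The wiretappers know the code and may talk to one another, in any number of rounds, over a network of rate-limited links. We determine the exact trade-off among the message rate, the key rate and the $d$ equivocations, measured by list size, whenever every wiretapper is to be left with positive equivocation. In particular, the secrecy capacity is given by a min-cut formula for every family of wiretap sets and every collusion network. The region can be nonconvex, and linear codes can have secrecy rate zero when the capacity is positive.

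The result follows from a reduction of rate-limited collusion to imperfect secrecy without collusion. For positive equivocations, the reduction is exact on every acyclic noiseless network, for codes in which only the source is random and the receivers can recover all that it sends. For noisy channels with conditionally independent wiretapper outputs, we prove the corresponding min-cut inner bound. For $h$ parallel Gaussian channels on which no wiretapper is stronger than the receiver, this bound is within $\frac h2\log(3d)$ bits of the secrecy capacity.
\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{nformation-theoretic} security goes back to Shannon's cipher system \cite{Shannon} and Wyner's wiretap channel \cite{Wyner}. In the \textit{wiretap channel II} of Ozarow and Wyner \cite{OW}, the channels are noiseless and the wiretapper reads a limited number of them. Cai and Yeung \cite{CaiYeung} carried this model over to multicast networks with unit capacities. When the minimum cut is $c$ and any $k\le c$ channels may be read, the secrecy capacity is $c-k$.

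\textit{Imperfect secrecy} assigns to each wiretapper its own level of equivocation. Xu and Chen \cite{XuChen} studied it for non-cooperative wiretappers, each of which reads one channel of a network. Cheng, Yeung and Shum \cite{CYS} studied a cooperative system, with parallel channels of unequal capacities and arbitrary wiretap sets. They described the achievable message rates, key rates and equivocations by a linear program, and showed that linear codes suffice. On general networks, arbitrary wiretap sets are much harder to handle \cite{CHK,ChengTan}.

In all these models cooperation is all or nothing. Observations within a wiretap set are pooled at no cost, while different wiretappers exchange nothing. This assumption matters for the codes. If the wiretappers jointly cover the channels, then each of them needs to send only one field symbol to reveal a symbol of a linearly encoded message.

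\textit{Limited collusion} has been approached from two sides. Mirmohseni and Papadimitratos \cite{MP} introduced a noisy wiretap channel in which the eavesdroppers collude over a constrained channel, and gave lower bounds on its secrecy capacity. In cryptography, Dav\`i, Dziembowski and Venturi \cite{DDV} protected a stored secret against a bounded number of leaked bits. Kumar, Meka and Sahai \cite{KMS} and Chattopadhyay \textit{et al.} \cite{CGG} constructed secret sharing schemes against protocols in which groups of parties write on a public blackboard, subject to one bound on the total communication. To our knowledge, no capacity or rate region was known when the wiretappers are joined by a general network. There, each wiretapper hears only part of the conversation, and the whole conversation may be far longer than the transmitted word.

In this work, we study that problem. There is a natural candidate for the answer. Let raw symbols flow from the tapped channels to wiretapper $j$ through the collusion network, and count what cannot reach it. The usual cut-set argument does not show that this much can be kept secret. It bounds the number of bits that cross a cut, but those bits might be bits of the message. Indeed, the candidate is false if one wiretapper is able to decode (Example~\ref{ex}). We prove that this is the only obstruction. If no wiretapper can gather the whole transmitted word, there is a code against which no interactive computation does better than forwarding raw data. The results are as follows.
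\begin{itemize}
\item For the wiretap channel II, we characterize all achievable tuples with positive equivocations (Theorem~\ref{thm:main}). This determines the secrecy capacity in all cases. With no links, the conditions become those of \cite{CYS}.
\item For any acyclic noiseless network in which the receivers recover the source's output, we reduce the problem with positive equivocations exactly to imperfect secrecy without collusion (Theorem~\ref{thm:red}). The same method extends the formula of Cai and Yeung (Corollary~\ref{cor:multi}).
\item For noisy channels with conditionally independent wiretapper outputs, we prove a min-cut inner bound (Theorem~\ref{thm:noisy}). For parallel Gaussian channels on which no wiretapper is stronger than the receiver, its gap does not depend on the gains or on the collusion network (Theorem~\ref{thm:gauss}).
\end{itemize}

Several of our tools come from earlier work. A union bound showing that a random encoding resists a small family of leakage functions appears in \cite{DDV}. Drucker, Kuhn and Oshman \cite{DKO} counted protocols to show that hard functions exist on a complete network. Our count keeps only the views that actually occur, which allows each wiretapper to be charged its own minimum cut. The attack in the converse combines random binning with routing, as in Han \cite{Han}.

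Section~\ref{sec:form} formulates the problem and collects known results. Section~\ref{sec:region} states the rate region. The reduction is proved in Section~\ref{sec:red}, and the rate region and its consequences are derived in Section~\ref{sec:cons}. Section~\ref{sec:noisy} treats noisy channels.

\section{Problem Formulation and Related Result}\label{sec:form}

\subsection{Problem Formulation}

Logarithms are to base $2$. We write $[d]=\{1,\ldots,d\}$, $\bar T=[d]\setminus T$, and $r(S)=\sum_{e\in S}r_e$ for a vector $r$. The model at block length $n$ has the following parts.

\begin{itemize}
\item The legitimate network is a directed acyclic graph with a source, one or more receivers, and channel set $\cE$. Channel $e$ carries a symbol $Y_e$ from an alphabet of size at most $2^{nC_e}$. In the \textit{point-to-point system}, $\cE$ consists of $h$ parallel channels from the source to one receiver.

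\item The message $M$ and the key $K$ are independent, uniform on $\cM$ and $\cK$, and known only to the source. The source sends a word $X=f(M,K)$ on its outgoing channels. Every other node sends deterministic functions of what it receives. Each receiver recovers $M$ with zero error.

\item Wiretapper $i\in[d]$ observes $Z_i=Y_{I_i}$, where $I_i\subseteq\cE$ may be empty. For $T\subseteq[d]$, let $I_T=\bigcup_{i\in T}I_i$ and $Z_T=(Z_i)_{i\in T}$.

\item The wiretappers are joined by a \textit{collusion network} with finitely many links. Each link has a positive capacity, one wiretapper as its tail, and one or more wiretappers as its heads, so broadcast is allowed. Let $L(T)$ be the total capacity of the links that have their tail outside $T$ and a head in $T$. Cycles are allowed.
\end{itemize}

\begin{defi}
An attack is a sequence of steps in an order fixed in advance. In each step, the tail of one link sends one bit to its heads. The bit is an arbitrary function of the tail's observation and of the bits it has received so far. A link of capacity $\lambda$ is used at most $n\lambda$ times. The attack may depend on the code and on common randomness that is independent of the transmission. The view $V_j$ consists of $Z_j$, the bits received by $j$, and the common randomness.
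\end{defi}

\begin{defi}\label{def:ach}
A nonnegative tuple $(R_M,R_K,R_1,\ldots,R_d)$ is achievable if for every $\delta>0$ there is a sequence of codes, with $n\to\infty$, such that
\[
\Big|\frac1n\log|\cM|-R_M\Big|\le\delta,\qquad \frac1n\log|\cK|\le R_K+\delta,
\]
and, for every $j$,
\begin{equation}\label{eq:list}
\sup\ \Pr\{M\in\Lambda(V_j)\}\to0 .
\end{equation}
The supremum is over all attacks and all maps $\Lambda$ from views to lists of at most $2^{n(R_j-\delta)}$ messages. The secrecy capacity is the supremum of the $R_M$ that are achievable, for some $R_K$, with all $R_j=R_M$.
\end{defi}

By listing the messages whose posterior probability is at least $2^{-n(R_j-\delta)}$, we see that (\ref{eq:list}) implies
\begin{equation}\label{eq:shannon}
H(M|V_j)\ge n(R_j-\delta)-o(n)
\end{equation}
for all attacks. Thus (\ref{eq:list}) is at least as strong as the equivocation constraint of \cite{CYS}. When all $R_j=R_M$, Fano's inequality for lists shows that the two criteria give the same achievable tuples.

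We also need the imperfect secrecy region with no key and no collusion.

\begin{defi}
For $J_1,\ldots,J_d\subseteq\cE$, let $\cD(J_1,\ldots,J_d)$ be the set of nonnegative $(R,D_1,\ldots,D_d)$ with the following property. For every $\delta>0$, there is a code of some length $n$ in which $X$ is uniform on a set $\cX$, every receiver recovers $X$, and
\[
\Big|\frac1n\log|\cX|-R\Big|\le\delta,\qquad H(X|Y_{J_j})\ge n(D_j-\delta),\quad 1\le j\le d .
\]
\end{defi}

\subsection{Related Result}

The first result is the case of key rate zero of the main theorem of \cite{CYS}.

\begin{Theorem}[\cite{CYS}]\label{thm:cys}
In the point-to-point system, a nonnegative tuple $(R,D_1,\ldots,D_d)$ is in $\cD(J_1,\ldots,J_d)$ if and only if there exist $0\le r_e\le C_e$ with $r(\cE)=R$ and $D_j\le r(\cE\setminus J_j)$ for all $j$.
\end{Theorem}

This holds for real capacities. For necessity, order the channels and take limits of $r_e=\frac1nH(Y_e|Y_{e'},\,e'<e)$. For sufficiency, send independent uniform symbols at the rates $r_e$.

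A \textit{rank function} is a nondecreasing submodular set function that vanishes on the empty set.

\begin{Theorem}[Edmonds \cite{Edmonds}]\label{thm:edm}
Let $\mu$ and $\nu$ be rank functions on a finite set $D$. There is a vector $a\ge0$ such that $a(S)\le\min\{\mu(S),\nu(S)\}$ for all $S\subseteq D$, and
\[
a(D)=\min_{S\subseteq D}\{\mu(S)+\nu(D\setminus S)\}.
\]
\end{Theorem}

The next lemma is used only in Section~\ref{sec:noisy}. It is the Poisson functional representation of Li and El Gamal \cite{LiEG}, and follows by applying the mapping theorem to $(z,t)\mapsto(z,t/p(z))$.

\begin{lemma}\label{lem:pfr}
Let $p$ be a probability density with respect to a $\sigma$-finite measure $q$. In a Poisson process of points $(z,t)$, $t>0$, with intensity $q\times dt$, select the point that minimizes $t/p(z)$. The selected $z$ has density $p$, and the minimum is exponential with mean $1$. Given the selected point, the other points form a Poisson process with intensity at most $q\times dt$.
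\end{lemma}

\section{The Rate Region}\label{sec:region}

For the point-to-point system, define
\begin{equation}\label{eq:Delta}
\Delta_j(r)=\max_{T\subseteq[d]:\,j\in T}\ \{\,r(\cE\setminus I_T)-L(T)\,\}.
\end{equation}
Suppose that channel $e$ supplies $r_e$ units of flow, which may enter the collusion network at any wiretapper that observes $e$. By the max-flow min-cut theorem, $\Delta_j(r)$ is $r(\cE)$ minus the maximum flow to $j$. It is nonnegative and nondecreasing in $r$.

\begin{Theorem}\label{thm:main}
In the point-to-point system, a tuple with $R_1,\ldots,R_d>0$ is achievable if and only if $R_j\le R_M$ for all $j$ and there exist $r_e$'s such that
\begin{align}
0&\le r_e\le C_e, && e\in\cE;\\
R_M&\le r(\cE)\le R_M+R_K;\\
R_j&\le\Delta_j(r), && 1\le j\le d .
\end{align}
In particular, the secrecy capacity is $\min_j\Delta_j(C)$, where $C=(C_e)_{e\in\cE}$. The codes can be chosen so that $I(M;V_j)\to0$, uniformly over all attacks, for each $j$ with $R_j=R_M$.
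\end{Theorem}

If there are no links, then $\Delta_j(r)=r(\cE\setminus I_j)$, and we obtain the conditions of \cite{CYS}. As another instance, let $d$ wiretappers each observe a different one of $d$ unit channels, with a link of capacity $\lambda<1$ for each ordered pair. The secrecy capacity is $(d-1)(1-\lambda)$, although the wiretappers exchange $d(d-1)\lambda$ bits for every $d$ bits transmitted.

\begin{example}\label{ex}\normalfont
Take two channels of capacity $2$. Wiretappers $1$ and $2$ observe one channel each. Each has a link of capacity $1$ to wiretapper $3$, which observes nothing. Then
\[
\Delta_1=r_2,\qquad\Delta_2=r_1,\qquad\Delta_3=(r_1-1)^++(r_2-1)^+ .
\]
The secrecy capacity is $2$. If all $R_j=R_M\in(0,2]$, then either both $r_e$ exceed $1$ and $r(\cE)\ge2+R_M$, or only one does and $r(\cE)\ge1+2R_M$. The least key rate is $\min\{1+R_M,2\}$, so the region is not convex. Time sharing can fail because the wiretappers may spend all their link capacity on one part of the block.

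Now merge wiretappers $1$ and $2$. The value $\Delta_3(C)=2$ is unchanged. However, the merged wiretapper can decode, and it can pass any message of rate $2$ to wiretapper $3$. Hence the hypothesis that all $R_j$ are positive cannot simply be dropped.
\end{example}

We derive Theorem~\ref{thm:main} from a result on general networks.

\section{A Reduction for General Networks}\label{sec:red}

Call a code \textit{transparent} if every receiver can recover the word $X$ sent by the source. Every code for the point-to-point system is transparent. On any network, so is every code in which the key is recovered together with the message, which is the requirement that defines the subregion studied in \cite{CYS}.

\begin{Theorem}\label{thm:red}
On any legitimate network, a tuple with $R_1,\ldots,R_d>0$ is achievable by transparent codes if and only if $R_j\le R_M$ for all $j$, and there exist $R\in[R_M,R_M+R_K]$ and sets $T_j\ni j$ such that
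\begin{equation}\label{eq:red}
\big(R,\ R_1+L(T_1),\ldots,R_d+L(T_d)\big)\in\cD(I_{T_1},\ldots,I_{T_d}).
\end{equation}
The codes can be chosen so that $I(M;V_j)\to0$, uniformly over all attacks, for each $j$ with $R_j=R_M$.
\end{Theorem}

Thus even full secrecy against colluding wiretappers is a question about imperfect secrecy, in which the capacity of a cut is added to the required equivocation.

\subsection{Converse}

For a set function $\psi$ on $[d]$, let
\[
F_j(\psi)=\min_{T\ni j}\{\psi(T)+L(T)\}.
\]
The constants $c_0$ and $c_1$ below depend only on the collusion network.

\begin{lemma}\label{lem:route}
Let $\psi$ be a rank function on $[d]$, and fix $j$. There are rates $a_i\ge0$, $i\ne j$, such that
\begin{equation}\label{eq:route}
\psi(T)+a(\bar T)\ge F_j(\psi)\qquad\text{for all }T\ni j,
\end{equation}
and the wiretappers $i\neq j$ can simultaneously route at least $na_i-c_0$ bits each to $j$ along simple paths.
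\end{lemma}

\begin{proof}
Replace each link by a new node, entered from the tail by an arc with the capacity of the link, and joined to the heads by arcs of infinite capacity. For $S\subseteq D=[d]\setminus\{j\}$, the maximum flow from $S$ to $j$ is
\[
\mu(S)=\min\{L(T):j\in T,\ T\cap S=\emptyset\}.
\]
This is a rank function, and a supply vector $a\geq 0$ can be routed to $j$ if and only if $a(S)\le\mu(S)$ for all $S$ \cite{Megiddo}. Apply Theorem~\ref{thm:edm} to $\mu$ and $\nu(S)=\psi(S\cup\{j\})-\psi(\{j\})$. For $T\ni j$ we have $a(T\setminus\{j\})\le\psi(T)-\psi(\{j\})$, so
\[
\psi(T)+a(\bar T)\ \ge\ \psi(\{j\})+a(D)\ =\ \min_{S\subseteq D}\{\mu(S)+\psi([d]\setminus S)\}\ \ge\ F_j(\psi).
\]
The last step holds because a set attaining $\mu(S)$ lies in $[d]\setminus S$ and $\psi$ is nondecreasing. Finally, decompose the flow into simple paths and round down the number of bits on each. The number of such paths is bounded, which gives $c_0$.
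\end{proof}

\begin{lemma}\label{lem:hash}
Let the observations be functions $z_i$ on a finite set $\cX$, and let $\psi$ be a rank function. Suppose that for every $T\ni j$, each value of $z_T$ is taken by at most $A\,2^{-n\psi(T)}$ elements of $\cX$. Then there is an attack in which, for every input $x\in\cX$, wiretapper $j$ forms a list that contains $x$ and has expected size at most $c_1A\,2^{-nF_j(\psi)}$.
\end{lemma}

\begin{proof}
Take the rates of Lemma~\ref{lem:route}. Each $i\ne j$ applies an independent uniformly random function to its observation, and routes the result, of at least $na_i-c_0$ bits, to $j$. Wiretapper $j$ lists all $x'\in\cX$ that are consistent with its view.

Given $x'$, let $T=\{i:z_i(x')=z_i(x)\}$. If $j\notin T$, then $x'$ is not listed. Otherwise it is listed with probability at most $2^{dc_0-na(\bar T)}$. The expected size of the list is therefore at most
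\[
\sum_{T\ni j}A\,2^{dc_0-n\psi(T)-na(\bar T)},
\]
and (\ref{eq:route}) completes the proof.
\end{proof}

We now prove necessity in Theorem~\ref{thm:red}. The list of all messages shows that $R_j\le R_M$. Fix $\delta>0$ and take a transparent code from Definition~\ref{def:ach} with $n$ large. Each observation is a function $z_i(X)$. Since $X$ is a function of $(M,K)$ and determines $M$, every possible word $x$ satisfies
\[
2^{-n(R_M+R_K+2\delta)}\le\Pr\{X=x\}\le2^{-n(R_M-\delta)} .
\]
Attach to $x$ the numbers $-\frac1n\log\Pr\{X=x\}$ and $-\frac1n\log\Pr\{Z_T=z_T(x)\}$, $T\subseteq[d]$. They lie in $[0,R_M+R_K+2\delta]$. Divide this range into intervals of length $\delta$. By the pigeonhole principle, there are a set $\cX'$ and numbers $R$ and $\alpha_T$ such that $\Pr\{X\in\cX'\}\ge\varepsilon$ and, for all $x\in\cX'$,
\begin{equation}\label{eq:slice}
2^{-n(R+\delta)}\le\Pr\{X=x\}\le2^{-nR},\qquad
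2^{-n(\alpha_T+\delta)}\le\Pr\{Z_T=z_T(x)\}\le2^{-n\alpha_T}.
\end{equation}
Here $\varepsilon>0$ does not depend on $n$. Moreover,
\begin{equation}\label{eq:size}
R_M-2\delta\le R\le R_M+R_K+2\delta,\qquad \varepsilon2^{nR}\le|\cX'|\le2^{n(R+\delta)} .
\end{equation}

Let $X'$ be uniform on $\cX'$, and put $\psi(T)=\frac1nH(z_T(X'))$, which is a rank function. By (\ref{eq:slice}), $z_T$ takes at most $2^{n(\alpha_T+\delta)}$ values on $\cX'$, so $\psi(T)\le\alpha_T+\delta$. Also by (\ref{eq:slice}), the number of elements of $\cX'$ that share one value of $z_T$ is at most
\[
2^{n(R+\delta-\alpha_T)}\le2^{n(R+2\delta)}\,2^{-n\psi(T)} .
\]

Apply Lemma~\ref{lem:hash} to $\cX'$. Let wiretapper $j$ output the messages of the words on its list if there are at most $2^{n(R+3\delta-F_j(\psi))}$ such words, and the empty list otherwise. By Markov's inequality, the output contains $M$ with probability at least $\varepsilon/2$ for large $n$. In view of (\ref{eq:list}), this forces
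\[
R_j-\delta<R+3\delta-F_j(\psi).
\]
Let $T_j$ attain $F_j(\psi)$. For large $n$, (\ref{eq:size}) gives
\[
\frac1nH(X'|z_{T_j}(X'))=\frac1n\log|\cX'|-\psi(T_j)\ge R-\delta-F_j(\psi)+L(T_j)\ge R_j+L(T_j)-5\delta .
\]
The code is transparent, so the receivers recover $X'$ when the source sends it. Now let $\delta\to0$ along a sequence on which the sets $T_j$ are fixed and $R$ converges. This proves (\ref{eq:red}).

\subsection{Achievability}

The following lemma handles all attacks at once.

\begin{lemma}\label{lem:count}
Fix $\gamma,B>0$. Let $\cC$ be a set of size $N=|\cM||\cK|\le2^{nB}$, let the observations be functions $z_i$ on $\cC$, and let $\cC_0\subseteq\cC$ have at least $(1-\eta)N$ elements. Suppose that for every $j$ there are a set $T_j\ni j$ and a number $S_j\ge1$ such that
\begin{equation}\label{eq:count}
|z_{T_j}(\cC_0)|\cdot2^{nL(T_j)}\cdot S_j\le N2^{-n\gamma}.
\end{equation}
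Let the encoder be a uniformly random bijection $\cM\times\cK\to\cC$. With probability $1-o(1)$, it satisfies
\begin{equation}\label{eq:fool}
\Pr\{M\in\Lambda(V_j)\}\le\frac{\Ex|\Lambda(V_j)|}{|\cM|}+\eta+2^{-n\gamma/3}
\end{equation}
for every attack, every $j$, and every map $\Lambda$ to lists of size at most $S_j$. The term $o(1)$ depends only on $n,\gamma,B$ and the collusion network.
\end{lemma}

\begin{proof}
By conditioning on the common randomness, it suffices to treat deterministic attacks. The word $X$ is uniform on $\cC$ under every bijection.

\textit{Step 1: few views occur.} Fix an attack and a wiretapper $i$. By induction on the steps, every bit sent or received by a member of $T_i$ is determined by $z_{T_i}(x)$ and by the bits on the links entering $T_i$. There are at most $nL(T_i)$ of the latter. By (\ref{eq:count}), the view of $i$ takes at most $N2^{-n\gamma}/S_i$ values as $x$ ranges over $\cC_0$.

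\textit{Step 2: every attack has a short record.} Given the attack, $j$ and $\Lambda$, record $j$, the order of the steps, and one table for each wiretapper $i$. The table has a row for each view of $i$ that occurs on $\cC_0$. The row gives the observation of $i$, named by an element of $\cC$ that produces it, together with the bits that $i$ receives and the bits that it sends. In the table of $j$, each row also gives the list assigned by $\Lambda$. A row takes $O(n)$ bits, or $O(nS_j)$ bits in the table of $j$. By Step 1, the record takes $O(nN2^{-n\gamma})$ bits.

The record determines the run of the attack on each $x\in\cC_0$. Indeed, suppose that the run is known up to a step in which $i$ sends. Some row in the table of $i$ agrees with $z_i(x)$ and with the bits received so far, namely the row that comes from $x$. All such rows specify the same next bit, because $i$ has the same information in each of them. Hence the record determines the map $x\mapsto\Lambda(V_j(x))$ on $\cC_0$. There are consequently at most $2^{O(nN2^{-n\gamma})}$ such maps, and this family does not depend on the bijection.

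\textit{Step 3: union bound.} Fix one of these maps, $x\mapsto\Lambda_x$. Let $m(x)$ be the message that the random bijection assigns to $x$, and put
\[
G=\frac1N\big|\{x\in\cC_0:m(x)\in\Lambda_x\}\big| .
\]
Its mean is $\frac1N\sum_{x\in\cC_0}|\Lambda_x|/|\cM|$. A transposition of the bijection changes $G$ by at most $2/N$. Exposing the bijection one point at a time therefore gives a martingale with differences bounded by $2/N$. By Azuma's inequality,
\[
\Pr\{G>\Ex G+2^{-n\gamma/3}\}\le\exp\big(-N2^{-2n\gamma/3}/8\big).
\]
We may assume that $\cC_0$ is nonempty, so that $N2^{-n\gamma}\ge1$. The sum of these probabilities over all the maps is then at most
\[
\exp\big(N2^{-n\gamma}\,(O(n)-2^{n\gamma/3}/8)\big)=o(1).
\]
Since the left side of (\ref{eq:fool}) is at most $G+\eta$, the lemma follows.
\end{proof}

Step 2 uses the tables of all the wiretappers, even to protect against one of them. This is why all the equivocations must be positive.

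Now assume (\ref{eq:red}) and $0<R_j\le R_M$. Fix $0<\delta<\min_jR_j$, and put $\gamma=\delta/10$. By the definition of $\cD$, there is a code of some length $k$ in which $X$ is uniform on a set $\cX$, $\log|\cX|\ge k(R-\gamma)$, and
\[
H(Z_{T_j})=\log|\cX|-H(X|Z_{T_j})\le k\,(R-R_j-L(T_j)+2\gamma).
\]
Use this code $m$ times, with $n=km$. By the asymptotic equipartition property, for large $m$ there is a subset containing at least half of $\cX^m$ on which each $z_{T_j}$ takes at most
\begin{equation}\label{eq:values}
2^{n(R-R_j-L(T_j)+3\gamma)}
\end{equation}
values. Choose $\cC=\cC_0$ inside this subset, with
\begin{equation}\label{eq:param}
N=2^{\lfloor n(R-2\gamma)\rfloor},\qquad|\cM|=2^{\lfloor n(R_M-7\gamma)\rfloor},\qquad|\cK|=N/|\cM|,\qquad S_j=2^{n(R_j-7\gamma)} .
\end{equation}
For large $n$, the sizes of $\cM$ and $\cK$ meet Definition~\ref{def:ach}, $S_j\ge1$, and (\ref{eq:count}) holds. Lemma~\ref{lem:count}, with $\eta=0$, gives a transparent zero-error code. For lists of size at most $2^{n(R_j-\delta)}$, the right side of (\ref{eq:fool}) is at most $2^{1-3n\gamma}+2^{-n\gamma/3}$. This proves (\ref{eq:list}).

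If $R_j=R_M$, then $S_j\ge|\cM|$, so (\ref{eq:fool}) holds for lists of every size. It then says that the law of $(M,V_j)$ is within total variation distance $2^{-n\gamma/3}$ of the product of its marginals. Since $\log|\cM|=O(n)$, we obtain $I(M;V_j)\to0$. This completes the proof of Theorem~\ref{thm:red}.

\section{Consequences of the Reduction}\label{sec:cons}

\subsection{Proof of Theorem~\ref{thm:main}}

All codes for the point-to-point system are transparent. By Theorem~\ref{thm:cys}, condition (\ref{eq:red}) holds if and only if there exist $0\le r_e\le C_e$ with $r(\cE)=R$ and
\[
R_j+L(T_j)\le r(\cE\setminus I_{T_j}),\qquad1\le j\le d .
\]
The sets $T_j$ can be chosen separately for each $j$, which gives $R_j\le\Delta_j(r)$. The secrecy capacity is obtained at $r=C$, because $\Delta_j$ is nondecreasing and $\Delta_j(C)\le C(\cE)$. \qed

\subsection{Stochastic Encoder}

When the key rate is unrestricted, neither a stochastic encoder nor the weaker criterion (\ref{eq:shannon}) enlarges the region of Theorem~\ref{thm:main}.

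\begin{corol}\label{cor:stoch}
In the point-to-point system, for every stochastic encoder with zero-error decoding and every $j$, some attack has
\[
H(M|V_j)\le n\Delta_j(C)+\log c_1 .
\]
Hence, under either criterion and with unrestricted randomness, positive rates are achievable if and only if $R_j\le R_M\le C(\cE)$ and $R_j\le\Delta_j(C)$ for all $j$.
\end{corol}

\begin{proof}
Apply Lemma~\ref{lem:hash} to the set of all words, with $\psi(T)=C(I_T)$ and $A=2^{nC(\cE)}$. The list contains $X$ and has expected size at most $c_12^{n\Delta_j(C)}$. Since $X$ determines $M$, Jensen's inequality gives the bound. Sufficiency is Theorem~\ref{thm:main} with $r=C$.
\end{proof}

\subsection{Secrecy from Some of the Wiretappers}

Suppose that the message must be hidden only from a nonempty set $J\subseteq[d]$, and that the other wiretappers merely assist. Thus $R_j=R_M$ on $J$ and $R_j=0$ elsewhere. Let $\hat J$ consist of $J$ and all wiretappers that have a directed path to $J$.

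\begin{corol}\label{cor:target}
In the point-to-point system with an acyclic collusion network, the secrecy capacity against $J$ is $\min_{j\in J}\Delta_j(C)$ if $\Delta_i(C)>0$ for every $i\in\hat J$. Otherwise it is zero.
\end{corol}

\begin{proof}
No link enters $\hat J$. Deleting the other wiretappers therefore changes no view in $\hat J$. It changes no $\Delta_i$ with $i\in\hat J$ either, since $T$ may be replaced by $T\cap\hat J$ in (\ref{eq:Delta}). In the first case, apply Theorem~\ref{thm:main} with $r=C$ and small positive $R_i$ for $i\in\hat J\setminus J$. The matching upper bound is Corollary~\ref{cor:stoch}.

Suppose instead that $\Delta_i(C)=0$ for some $i\in\hat J$. The attack of Corollary~\ref{cor:stoch} gives $i$ a list of expected size at most $c_1$, so a random guess from the list finds $M$ with probability at least $1/c_1$. By acyclicity, this attack uses no link on a path from $i$ to $J$. Along such a path, $i$ can send a positive fraction of the bits of its guess. This violates (\ref{eq:list}) whenever $R_M>0$.
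\end{proof}

\subsection{Multicast Networks}

\begin{corol}\label{cor:multi}
Let all channels of the legitimate network have capacity $1$, and let $c$ be the smallest minimum cut between the source and a receiver. Let wiretapper $i$ choose any $k_i$ channels, knowing the code, where $k([d])\le c$. The secrecy capacity over all codes with randomness only at the source is
\[
c-\max_j\ \min_{T\ni j}\{k(T)+L(T)\}.
\]
\end{corol}

\begin{proof}
For the converse, place the wiretappers on disjoint subsets of a cut of size $c$. The symbols on the cut determine $M$, so Corollary~\ref{cor:stoch} applies to these $c$ channels and gives the bound.

For achievability, when $n$ is large a linear network code over the field of size $2^n$ delivers any of $N=2^{nc}$ words to all receivers \cite{LYC}. For each placement of the wiretappers, $z_T$ takes at most $2^{nk(T)}$ values. At any message rate below the stated value, (\ref{eq:count}) holds with $\cC_0=\cC$, $S_j=|\cM|$ and some $\gamma>0$. The number of placements does not depend on $n$, so one bijection satisfies (\ref{eq:fool}) for all of them.
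\end{proof}

\subsection{Linear Codes and Linear Programs}

Without collusion, linear codes attain the rate region and a linear program describes it \cite{CYS}. Collusion changes both facts.

\begin{prop}
In the point-to-point system, suppose that every channel is observed by $j$ or by a wiretapper with a directed path to $j$. Then codes whose decoder is linear over a fixed finite field achieve no positive secrecy rate.
\end{prop}

\begin{proof}
Write $M=\sum_eA_eY_e$, and assign each channel to one such wiretapper that observes it. Each of these wiretappers routes to $j$ the first $\lfloor\kappa n\rfloor$ coordinates of its part of the sum. This is possible for a small constant $\kappa>0$. Wiretapper $j$ then knows $\lfloor\kappa n\rfloor$ coordinates of $M$.
\end{proof}

The hypothesis holds in the first system of Example~\ref{ex}, whose secrecy capacity is $2$.

\begin{prop}
For the point-to-point system with rational data, the secrecy capacity is computable in polynomial time. Deciding whether a given tuple with all $R_j=R_M>0$ is achievable is NP-complete.
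\end{prop}

\begin{proof}
The capacity requires $d$ maximum flows. The decision problem is in NP, since it is a linear program once the sets $T_j$ are given.

For hardness, consider a graph on $h$ vertices and an integer $2\le k\le h$. Put $\varepsilon=1/(h+1)$. For each vertex $u$, introduce a channel of capacity $1+\varepsilon$ and a wiretapper that observes it. For each edge $uv$, introduce a wiretapper that observes all channels except $u$ and $v$, and receives links of capacity $1$ from wiretappers $u$ and $v$. Then
\[
\Delta_u=r(\cE)-r_u,\qquad\Delta_{uv}=(r_u-1)^++(r_v-1)^+ .
\]
Let $R_M=\varepsilon$ and $R_M+R_K=k(1+\varepsilon)$. A vertex cover of size $k$ gives a feasible $r$, equal to $1+\varepsilon$ on the cover and to $0$ elsewhere. Conversely, if $r$ is feasible, then $\{u:r_u>1\}$ is a vertex cover of size at most $k(1+\varepsilon)<k+1$.
\end{proof}

\section{Noisy Channels}\label{sec:noisy}

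We now replace the legitimate network by a memoryless channel with input $X$, receiver output $Y$, and wiretapper outputs $Z_1,\ldots,Z_d$. The alphabets are finite or Euclidean. The attack takes place after the $n$ channel uses, which includes any attack that runs during them. In Definition~\ref{def:ach}, zero error is replaced by vanishing error probability.

\begin{Theorem}\label{thm:noisy}
Let $Z_1,\ldots,Z_d$ be conditionally independent given $X$, and fix an input distribution for which $I(X;Y)$ and $I(X;Z_{[d]})$ are finite. A tuple with $0<R_j\le R_M$ for all $j$ is achievable if there is $R\in[R_M,R_M+R_K]$ such that $R\le I(X;Y)$ and
\begin{equation}\label{eq:noisy}
R_j\le R-\min_{T\ni j}\{I(X;Z_T)+L(T)\},\qquad1\le j\le d .
\end{equation}
\end{Theorem}

The Gaussian counterpart of the point-to-point system has $h$ parallel channels,
\[
Y_e=\sqrt{s_e}\,X_e+N_e,\qquad Z_{ie}=\sqrt{s_{ie}}\,X_e+N_{ie},
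\]
with independent standard normal noises. Every codeword satisfies $\|x_e\|^2\le n$ for each $e$, and $s_{ie}=0$ if $e\notin I_i$. Let $C^{\rm G}=\sum_e\frac12\log(1+s_e)$ and
\[
\Delta_j^{\rm G}=C^{\rm G}-\min_{T\ni j}\Big\{\sum_e\frac12\log\Big(1+\sum_{i\in T}s_{ie}\Big)+L(T)\Big\}.
\]

\begin{Theorem}\label{thm:gauss}
Let $d\ge2$, let $s_{ie}\le s_e$ for all $i$ and $e$, and let the key rate be unrestricted. If $0<R_j\le R_M\le C^{\rm G}$ and $R_j\le\Delta_j^{\rm G}$ for all $j$, then the rates are achievable. Conversely, achievable rates satisfy $R_j\le R_M\le C^{\rm G}$ and
\begin{equation}\label{eq:gap}
R_j\le\Delta_j^{\rm G}+\frac h2\log(3d),\qquad1\le j\le d .
\end{equation}
\end{Theorem}

\subsection{Converse}

Only (\ref{eq:gap}) needs proof. The attack is a form of compress-and-forward \cite{AZCS}, with quantization noise that grows with the number of nodes as in \cite{ChernOzgur}. In this subsection the random variables denote whole blocks.

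Let $U_i=Z_i+G_i$, where the $G_i\in\mathbb{R}^{hn}$ have independent normal coordinates of mean $0$ and variance $d-1$. Write $\varphi$ for the density of $G_i$, and put
\[
\theta=\frac h2\log\big(2\pi\mathrm{e}(d-1)\big),\qquad
\psi(T)=\sum_e\frac12\log\Big(1+\frac1d\sum_{i\in T}s_{ie}\Big).
\]
The function $\psi$ is a rank function. On channel $e$, the tuple $U=U_{[d]}$ is equivalent to one Gaussian observation with signal-to-noise ratio $\frac1d\sum_is_{ie}\le s_e$. We may take this observation, $\tilde U_e$, to be a degraded version of $Y_e$. Fano's inequality and the converse for the degraded Gaussian wiretap channel \cite{LH} give
\begin{equation}\label{eq:HMU}
H(M|U)\le\sum_eI(X_e;Y_e|\tilde U_e)+o(n)\le n\big(C^{\rm G}-\psi([d])\big)+o(n).
\end{equation}

Let $p^*$ be the density that $U$ would have if the input were i.i.d.\ standard normal. Under $p^*$, the conditional differential entropy of $U_{\bar T}$ given $U_T$ is $n\beta_T$, where
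\[
\beta_T=\psi([d])-\psi(T)+|\bar T|\,\frac h2\log(2\pi\mathrm{e}d).
\]
Fix $j$ and $\delta>0$. For $T\ni j$ we have $(d/(d-1))^{|\bar T|}<3$, and so
\begin{equation}\label{eq:beta}
\beta_T-|\bar T|\theta\le\psi([d])-\psi(T)+\frac h2\log3 .
\end{equation}

Take the rates $a_i$ of Lemma~\ref{lem:route} for $\psi$. For each $i\ne j$, the common randomness provides an independent Poisson process of unit intensity on $\mathbb{R}^{hn}\times(0,\infty)$. Each point carries an independent uniform label with as many bits as $i$ can route to $j$. Wiretapper $i$ selects a point $(U_i,t_i)$ by Lemma~\ref{lem:pfr}, using the density $\varphi(\cdot-Z_i)$, and routes its label to $j$. Wiretapper $j$ forms $U_j$ itself. The resulting $U$ has the law described above.

Call a tuple of points $(u_i,t_i)_{i\ne j}$ a \textit{candidate} if it has the received labels and, with $u_j=U_j$,
\[
t_i\le2^{-n(\theta-\delta)}\quad(i\ne j),\qquad
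p^*(u_{\bar T}|u_T)\ge2^{-n(\beta_T+\delta)}\quad(j\in T\ne[d]).
\]
The selected tuple is a candidate with probability $1-o(1)$. For the first condition, $t_i$ is $\varphi(G_i)$ times an exponential variable of mean $1$. For the second, given a codeword $x$, the quantity $-\log p^*(U_{\bar T}|U_T)$ is a constant plus a sum of independent nonnegative quadratic forms. Its mean is an affine nondecreasing function of the energies $\|x_e\|^2$, and equals $n\beta_T$ when they all equal $n$. Its variance is $O(n)$, so Chebyshev's inequality applies.

Condition on the observations, on $U_j$ and on the selected points, and consider the candidates that differ from the selected tuple exactly on $\bar T\neq\emptyset$. Their coordinates $u_{\bar T}$ lie in a set of volume at most $2^{n(\beta_T+\delta)}$. By Lemma~\ref{lem:pfr}, their expected number is at most
\[
2^{n(\beta_T+\delta)}\,2^{-n|\bar T|(\theta-\delta)}\,2^{dc_0-na(\bar T)} .
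\]
By (\ref{eq:route}), (\ref{eq:beta}) and $F_j(\psi)\le\psi([d])$, the expected number of all candidates is $O(2^{n\rho})$, where
\[
\rho=\psi([d])-F_j(\psi)+\frac h2\log3+d\delta .
\]

Let $Q$ be the index of the selected tuple among the candidates, or $0$ if it is not one of them. Then $H(Q|V_j)\le n\rho+O(1)$, and $(V_j,Q)$ determines $U$ whenever $Q\ne0$. Since $\log|\cM|=O(n)$, (\ref{eq:HMU}) yields
\[
H(M|V_j)\le H(Q|V_j)+H(M|U)+o(n)\le n\Big(C^{\rm G}-F_j(\psi)+\frac h2\log3+d\delta\Big)+o(n).
\]
Finally, $1+s/d\ge(1+s)/d$ implies $C^{\rm G}-F_j(\psi)\le\Delta_j^{\rm G}+\frac h2\log d$. Comparing with (\ref{eq:shannon}) and letting $\delta\to0$ proves (\ref{eq:gap}).

\subsection{Achievability}

We prove Theorem~\ref{thm:noisy} by writing the noisy observations as a mixture of deterministic ones that take few values. Let $T_j$ attain the minimum in (\ref{eq:noisy}). Choose $\delta$, $\gamma$ and the sizes in (\ref{eq:param}) as before. Draw $N$ codewords independently from the $n$-fold product of the input distribution, let $\cC$ be their index set, and encode by a random bijection onto $\cC$. Since $R-2\gamma<I(X;Y)$, the expected error probability of the receiver tends to zero.

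Let $q_i$ be the law of the block observed by $i$ under the i.i.d.\ input. Let $p_i(\cdot|x)$ be the density, with respect to $q_i$, of its law given the input $x$. Take independent Poisson processes $\Pi_i$ with intensities $q_i\times dt$, independent of the code. Let $(z_i(x),t_i(x))$ be the point of $\Pi_i$ that Lemma~\ref{lem:pfr} selects for the density $p_i(\cdot|x)$. By conditional independence, $(z_i(x))_{i\in[d]}$ has exactly the joint law of the true observations given $x$. Once $\Pi=(\Pi_i)$ is fixed, these observations are deterministic functions on $\cC$.

Fix $j$ and write $T=T_j$. Let $w$ be the density, with respect to $\prod_{i\in T}q_i$, of the blocks observed by $T$ under the i.i.d.\ input. Let $\mathcal{S}_j$ be the set of tuples of points $(z_i,t_i)\in\Pi_i$, $i\in T$, such that
\begin{equation}\label{eq:Sj}
2^{-n}\le t_i\le2^{n^2}\quad(i\in T),\qquad\prod_{i\in T}t_i\le n^d\,2^{n(I(X;Z_T)+\gamma)}\,w(z_T).
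\end{equation}
Bound the indicator of the last inequality by the ratio of its right side to its left side, and integrate. This gives
\[
\Ex|\mathcal{S}_j|\le n^d(n+n^2)^d\,2^{n(I(X;Z_T)+\gamma)} .
\]
By (\ref{eq:noisy}) and Markov's inequality, $|\mathcal{S}_j|$ is at most (\ref{eq:values}) with probability $1-o(1)$.

For an i.i.d.\ codeword $x$, the selected tuple lies in $\mathcal{S}_j$ with probability $1-o(1)$. Indeed, with that probability no $\Pi_i$ has a point with $t<2^{-n}$, and Lemma~\ref{lem:pfr} gives $t_i(x)\le n\,p_i(z_i(x)|x)$ for all $i$. The law of large numbers gives, again with probability $1-o(1)$,
\[
p_i(z_i(x)|x)\le2^{n(I(X;Z_i)+\gamma)},\qquad
\prod_{i\in T}p_i(z_i(x)|x)\le2^{n(I(X;Z_T)+\gamma)}\,w(z_T(x)).
\]
Together these imply (\ref{eq:Sj}) for large $n$.

Let $\cC_0$ consist of the indices whose selected tuples lie in $\mathcal{S}_j$ for every $j$. The expected fraction of indices outside $\cC_0$ tends to zero. Hence, with probability $1-o(1)$ over $\Pi$ and the codewords, Lemma~\ref{lem:count} applies with $\eta=o(1)$.

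For a fixed code, the success probability of an attack on the true channel is the average over $\Pi$ of its success probability on the observations $z_i$. The supremum in (\ref{eq:list}) is therefore at most the average over $\Pi$ of the corresponding supremum for the $z_i$. By Lemma~\ref{lem:count}, the expectation of this average over the code tends to zero. Thus some sequence of codes has vanishing error probability and satisfies (\ref{eq:list}) for all $j$. This proves Theorem~\ref{thm:noisy}.

For Theorem~\ref{thm:gauss}, use independent normal inputs of variance slightly below $1$, and replace by zero each codeword that violates the power constraint. This affects a vanishing expected fraction of the codewords, so it changes every error and success probability by $o(1)$. The achievable region is closed, and letting the variance tend to $1$ completes the proof.

\section{Conclusion}

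We have determined the secrecy capacity of the wiretap channel II when the wiretappers collude over an arbitrary rate-limited network, together with the rate region for positive equivocations. For transparent codes on general networks, the same problem reduces exactly to imperfect secrecy without collusion.

Several questions remain. When some wiretappers are allowed to decode, Corollary~\ref{cor:target} gives the secrecy capacity for acyclic collusion networks, but we do not know the full region. On general networks, Theorem~\ref{thm:red} neither evaluates $\cD$ nor covers codes that are not transparent. Our codes are obtained by random selection, and we give no efficient construction. Finally, we do not know whether Theorem~\ref{thm:noisy} holds when the noises of the wiretappers are correlated.

\end{document}
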